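# Counting With Counterfactuals: Unnested LTL Conditionals Under Subset Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner and Siber combine Lewis' counterfactuals with QPTL, whose propositional quantifiers supply all ω-regular properties. We ask which properties remain when the quantifiers are removed, leaving Boolean combinations of LTL formulas and unnested counterfactuals between LTL formulas. We work in the universe of all traces and compare traces by inclusion of their changes on all propositions. In this setting, six counterfactuals suffice for every ω-regular safety property, without auxiliary propositions. Every prefix-independent ω-regular property is definable as well. A simple persistence property is not definable, even with minimal counterfactuals, although every ω-regular property that ignores one proposition is a disjunction of three counterfactuals. Finally, the Boolean combinations of ω-regular safety and prefix-independent properties are exactly the ω-regular properties that are definable under every regular, marker-delimited encoding.

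## 1 Introduction

Counterfactual conditionals describe a computation through the computations that resemble it. Finkbeiner and Siber [9] adapted Lewis' semantics [14] to infinite traces and obtained the decidable logic $\mathrm{QPTL}_{cf}$. They chose QPTL as the base logic because it covers all ω-regular properties, and suggested LTL as a cheaper base for applications. LTL cannot count: it cannot say that $p$ holds at every even position [21]. However, this property is expressed by

$$(\mathit{alt}\lor\mathit{skip})\mathbin{\Box\!\!\to}\mathit{alt},$$

where the LTL formula $\mathit{alt}$ says that $p$ alternates, starting with true, and $\mathit{skip}$ says that exactly one $p$ is missing from this pattern. Counterfactuals thus do some of the work of propositional quantifiers. In this paper, we ask whether they do all of it.

We study the question where the conditionals get no outside help. All traces are possible worlds, so nothing can be computed by the universe. Similarity is the subset relation of [9] over all propositions, so no proposition can be rewritten for free. As in [9], conditionals occur neither inside other conditionals nor under temporal operators.

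The obvious plan is to write a run of an automaton into a counterfactual trace. But that trace has the same alphabet as the actual one, so writing the run destroys part of the input. Worse, a witness for a 'Would' conditional also serves every trace between the actual trace and the witness. The conditional is therefore insensitive to the very bits it uses as memory.

We overcome this by disturbing the run with additive noise that depends on the trace. The disturbed computation tolerates the overwriting. Two such computations together still reveal whether one particular bit is free or forced, and this decides any ω-regular safety property. The insensitivity does become fatal when the outcome depends on the last of finitely many events that can only be recognized by counting.

**Contributions.** For the setting above, we prove the following.

- Every ω-regular property that ignores one proposition is a disjunction of three conditionals (Section 4.1).
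- Every ω-regular safety property is definable with six conditionals (Section 4.2), and every prefix-independent ω-regular property is definable (Section 4.3). Both hold even over a single proposition.
- A persistence property is undefinable with all eight operators of [9] (Section 5.1). Hence the classes of the Manna–Pnueli hierarchy that the logic contains are exactly safety, guarantee and obligation.
- Boolean combinations of ω-regular safety and prefix-independent properties are exactly the ω-regular properties that are definable under all marker-delimited encodings (Section 5.2).

Sections 2 and 3 fix the definitions. The standard facts we use are stated in Appendix A, and all proofs are in Appendix B.

**Related Work.** The logic and its operators are from [9]. Ordering worlds by their sets of changes goes back to Winslett [20], and conditionals over partial orders were studied by Burgess [1]. Finkbeiner et al. [8] show that ω-regular effects have ω-regular causes, and Carelli et al. [3] determine which Manna–Pnueli classes [15] are closed under causal inference. These works fix the actual trace and describe a set of counterfactual traces, while we describe the set of actual traces. The logic YLTL [10] combines counterfactuals with knowledge and past operators. Minimal models of temporal formulas also appear in temporal equilibrium logic [2]. We know of no earlier study of the expressiveness of the unnested LTL fragment.

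Our proofs borrow several ideas. Thomas [19] stores a run blockwise in a single quantified set. Writing a message by flipping one bit is syndrome coding [12], as used in steganography [4]. Our star-freeness argument is an instance of the link between pure codes and aperiodicity [17]. Certifying disconnectedness by a two-colouring is familiar from monadic NP [6], and walking around a computation tree is due to Sipser [18], see also [13]. An affine correction that hides part of a finite-monoid product appears in recent work on generalized star height [11], and our additive noise is in a similar spirit.

## 2 Temporal Logics

Fix a finite nonempty set $AP$ of propositions and let $\Sigma=2^{AP}$. A *trace* is a word $t=t[0]t[1]\ldots\in\Sigma^\omega$, and a *property* is a set of traces. We identify a formula with the property it defines. LTL has the usual future operators $\mathsf X,\mathsf U,\mathsf F,\mathsf G$. QPTL adds quantifiers over fresh propositions and defines exactly the ω-regular properties [7].

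A property is *safety* if it is topologically closed, and *guarantee* if it is open. An *obligation* property is a Boolean combination of ω-regular safety properties. A *persistence* property is one recognized by a deterministic co-Büchi automaton, and a *recurrence* property is the complement of one. A property $P$ is *prefix-independent* if $xt\in P\iff t\in P$ for all $x\in\Sigma^*$. It *ignores* $p\in AP$ if membership does not depend on the values of $p$.

**Example 1.** Call a position *idle* if it carries the letter $\emptyset$, and *busy* otherwise. A position $i$ is a *marker* if $i$ and $i+1$ are both busy. A marker is *even* or *odd* according to the number of idle positions before it. Consider three ω-regular properties:

- $P_{\mathit{all}}$: all markers are even.
- $P_{\mathit{same}}$: all but finitely many markers have the same parity.
- $P_{\mathit{ev}}$: all but finitely many markers are even.

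The first is a safety property, the second is prefix-independent, and the third is a persistence property. We will see that counterfactuals define the first two but not the third.

## 3 Counterfactuals

A *bit* is a pair $(i,p)\in\mathbb N\times AP$. Let $\mathit{diff}(t,w)$ be the set of bits on which the traces $t$ and $w$ disagree. The *subset similarity relation* and its intervals are

$$w'\le_t w \iff \mathit{diff}(t,w')\subseteq\mathit{diff}(t,w),\qquad [t,w]=\{w'\mid w'\le_t w\}.$$

This is the partial order $\le_t\!(AP)$ of [9]. Throughout, the universe is $\Sigma^\omega$.

**Definition 2 (Conditionals [9]).** Let $\varphi$ and $\psi$ be properties.

- *Would:* $t\models\varphi\mathbin{\Box\!\!\to}\psi$ iff $\varphi=\emptyset$, or some $w\in\varphi$ has $\varphi\cap[t,w]\subseteq\psi$.
- *Existential Might:* $t\models\varphi\mathbin{\Diamond\!\!\to_\exists}\psi$ iff some $w\in\varphi$ has $\varphi\cap\psi\cap[t,w']\ne\emptyset$ for all $w'\in\varphi\cap[t,w]$.

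In both cases we call $w$ a *witness*. *Might* is $\neg(\varphi\mathbin{\Box\!\!\to}\neg\psi)$, and *Universal Would* is $\neg(\varphi\mathbin{\Diamond\!\!\to_\exists}\neg\psi)$. The *minimal* version of each of the four conditionals holds at $t$ if the conditional holds at $t$, but fails there whenever $\varphi$ is replaced by a strictly larger set of traces.

The logic $\mathrm{LTL}_{cf}$ consists of the Boolean combinations of LTL formulas and of these eight conditionals applied to LTL formulas. It is $\mathrm{QPTL}_{cf}$ without propositional quantifiers. *Definable* always means definable in $\mathrm{LTL}_{cf}$ over the same set $AP$.

Our constructions use only safety antecedents. These satisfy Lewis' Limit Assumption, which simplifies the semantics.

**Lemma 3.** *Let $\varphi$ be a nonempty safety property. Then each of $\varphi\mathbin{\Box\!\!\to}\psi$ and $\varphi\mathbin{\Diamond\!\!\to_\exists}\psi$ holds at $t$ iff some $\le_t$-minimal trace of $\varphi$ lies in $\psi$.*

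**Example 4.** In the introductory formula, $\mathit{alt}$ defines the single trace $w=(\{p\}\emptyset)^\omega$ over $AP=\{p\}$. The $\mathit{skip}$-trace that lacks $p$ at position $2i$ lies in $[t,w]$ iff $p\notin t[2i]$. So $w$ is minimal iff $p$ holds at all even positions of $t$. The $\mathit{skip}$-traces act as *decoys*: they disqualify $w$ when it misrepresents $t$.

Call a property *basic* if it is defined by a formula $\bigvee_{j=1}^3(\varphi_j\mathbin{\Box\!\!\to}\psi_j)$, where all $\varphi_j,\psi_j$ are in LTL and the $\varphi_j$ are nonempty safety properties. By Lemma 3 and duality, any one of the four non-minimal conditionals suffices to define all basic properties.

## 4 Counting With Counterfactuals

### 4.1 Writing Runs Into Traces

Fix $p\in AP$. A *neighbour* of a finite word is obtained by flipping $p$ at exactly one position. One flip in a sufficiently long word can carry any message from a given finite set.

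**Lemma 5.** *Let $V$ be a finite vector space over $\mathbb F_2$, let $\Theta=\mathbb F_2^4$, and let $\Lambda=V\times\Theta$. There are a prime $n$, a set of* aligned *words in $\Sigma^n$, and maps $\mathit{left},\mathit{right}:\Sigma^n\to\Lambda$ such that:*

1. *For all $u\in\Sigma^n$ and $\lambda,\lambda'\in\Lambda$, some aligned neighbour $z$ of $u$ has $\mathit{left}(z)=\lambda$ and $\mathit{right}(z)=\lambda'$.*
2. *In no word of length $n+1$ are the prefix and the suffix of length $n$ both aligned.*

For each $V$ we fix such data and call the words in $\Sigma^n$ *blocks*. We write $\mathit{in}(u)$ and $\mathit{out}(u)$ for the $V$-components of $\mathit{left}(u)$ and $\mathit{right}(u)$. The $\Theta$-components are the left and right *tags* of $u$.

**Definition 6 (Stable Automata).** A *block automaton* is a nondeterministic Büchi or co-Büchi automaton with state set $V$, initial states $V_0$, and transitions $\Delta\subseteq V\times\Sigma^n\times V$. It reads a trace block by block. It is *stable* if $(v,u,v')\in\Delta$ implies $(v,z,v')\in\Delta$ for every neighbour $z$ of $u$ with $\mathit{in}(z)=v$ and $\mathit{out}(z)=v'$.

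Stability says that a transition survives being written into the block it reads.

**Proposition 7.** *The language of a stable block automaton is basic.*

The witness records an accepting run with one flip per block, and decoys check the recorded transitions against the actual trace. Since $n$ is prime, the second part of Lemma 5 makes the recorded runs LTL-definable, although LTL cannot count modulo $n$. Stability is immediate if the automaton does not look at $p$.

**Theorem 8.** *Every ω-regular property that ignores some $p\in AP$ is basic.*

### 4.2 Safety Properties

When no proposition is spare, we obtain stability by adding the labels of a block to the states before checking a constraint.

**Definition 9 (Wirings).** A *wiring* consists of a finite set $\Pi$ and, for each $u\in\Sigma^+$, a graph $G(u)$ on the vertices $(\{0,1\}\times\Pi)\cup\{\bot\}$. Let $V=\mathbb F_2^\Pi$. The wiring induces the transitions $(v,u,v')$, for blocks $u$, such that the assignment

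$$(0,r)\mapsto (v+\mathit{in}(u))(r),\qquad (1,r)\mapsto (v'+\mathit{out}(u))(r),\qquad \bot\mapsto0$$

gives equal values to the two ends of every edge of $G(u)$.

For a trace $t$ with blocks $u_0u_1\ldots$, let $G(t)$ be the multigraph on $(\mathbb N\times\Pi)\cup\{\bot\}$ formed by the graphs $G(u_k)$, with layers $0,1$ renamed to $k,k+1$. We view a sequence of states $v_0v_1\ldots$ as giving the value $v_k(r)$ to the vertex $(k,r)$. Forests and components always refer to the underlying undirected multigraph.

**Lemma 10.** *The transitions induced by a wiring are stable. If $G(t)$ is a forest, then $t$ has a run, disregarding the initial and acceptance conditions. All runs agree on the component of $\bot$. In all other components, the value of one vertex per component can be prescribed freely and independently.*

We have no control over the values in the component of $\bot$. But we can test whether a vertex lies outside that component, by asking once for a run in which it has value $0$ and once for a run in which it has value $1$. We apply this test to the computation graph of a deterministic automaton, with $\bot$ standing for rejection.

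**Theorem 11.** *Every ω-regular safety property is the intersection of two basic properties, and hence is definable with six conditionals. Every obligation property is definable.*

### 4.3 Prefix-Independent Properties

For a regular language $R\subseteq\Sigma^+$, let $\mathit{Rec}(R)$ be the set of traces in which every suffix has a factor in $R$. Prefix-independent ω-regular properties are Boolean combinations of such sets. To refute $\mathit{Rec}(R)$, we start a computation at every block and test that almost all of them survive. These computations merge, so their values cannot be prescribed independently. We therefore replace each tree of computations by a walk around it, cut at the starting points.

**Theorem 12.** *For every regular $R$, the complement of $\mathit{Rec}(R)$ is the intersection of two basic properties. Every prefix-independent ω-regular property is definable.*

## 5 Limits of Counterfactual Counting

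### 5.1 An Undefinable Persistence Property

Write $a$ for the letter $\emptyset$ and $b$ for the letter $AP$. On a long stretch of $a$'s, a witness either changes some bit or changes none. In the first case, the conditional tolerates that change in the actual trace. In the second case, it cannot measure the stretch.

**Definition 13 (Flexibility).** A property $M$ is *$N$-flexible* if, whenever $xa^my\in M$ and $m\ge N$, also $xa^{m+1}y\in M$, or $xa^i\{p\}a^{m-1-i}y\in M$ for some $i<m$ and $p\in AP$.

**Lemma 14.** *For every $\mathrm{LTL}_{cf}$ formula $\xi$ there is an $N\ge1$ such that, on the traces beginning with $a^{2N}b$, the formula $\xi$ agrees with a Boolean combination of $N$-flexible ω-regular properties.*

Both alternatives in Definition 13 change the parity of the number of $a$'s. A *segment* is a word $a^mbb$ or $a^i\{p\}a^jbb$, with $m,i,j\ge1$ and $p\in AP$. It is *even* or *odd* according to its number of $a$'s. Flexibility lets us turn a long odd segment into an even one, which a suitable tail then absorbs.

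**Lemma 15.** *For every $\mathrm{LTL}_{cf}$ formula $\xi$ there are a number $N'$ and a nonempty concatenation $g$ of even segments such that, for all odd $m_1,m_2,\ldots\ge N'$, the truth value of $\xi$ on*

$$t_k=(g\,a^{m_1}bb)\,(g\,a^{m_2}bb)\cdots(g\,a^{m_k}bb)\,g^\omega$$

*is the same for all sufficiently large $k$.*

**Theorem 16.** *For every nonempty $AP$, the persistence property $P_{\mathit{ev}}$ and its complement, a recurrence property, are not definable. In particular, $\mathrm{LTL}_{cf}$ is strictly less expressive than QPTL.*

Together with Theorem 8, this shows that definability depends on propositions that a property never mentions. The property $P_{\mathit{ev}}$ over $\{p\}$ is undefinable, but the same condition on $p$ is definable over $\{p,q\}$. It also matters that conditionals may not occur under temporal operators.

**Corollary 17.** *There are definable properties $\alpha,\beta$ such that $\mathsf F(\alpha\land\mathsf G\neg\beta)$, with $\alpha$ and $\beta$ evaluated on suffixes, is not definable.*

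### 5.2 Changing the Encoding

Theorems 11 and 12 do not depend on how a property is spelled out in traces. We show that they cover all ω-regular properties for which this is the case.

**Definition 18 (Marker-Delimited Encodings).** Let $A$ be a finite alphabet. An *encoding* consists of a word $u\in A^*$ and a map $f:\Sigma^+\to A^+$ with finite range and regular fibres. Cut a trace with infinitely many markers after position $i+1$ for each marker $i$. If the pieces are $w_0,w_1,\ldots$, the trace *decodes to* $u\,f(w_0)f(w_1)\ldots$. The *encoded version* of $L\subseteq A^\omega$ is the set of traces that have infinitely many markers and decode to a word in $L$.

**Theorem 19.** *For every ω-regular $L\subseteq A^\omega$, the following are equivalent:*

1. *$L$ is a Boolean combination of ω-regular safety languages and prefix-independent ω-regular languages.*
2. *Every encoded version of $L$ is definable.*

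## 6 Conclusion

Under subset similarity on all traces, unnested counterfactuals replace propositional quantifiers for ω-regular safety and prefix-independent properties. They do so for all ω-regular properties once an unused proposition is available, and they fail on a persistence property otherwise. We have not characterized definability under one fixed encoding, and it remains open whether this is decidable for a given ω-regular property. We have also made no attempt to keep formulas small, or to treat universes given by a system.

## A Additional Preliminaries

We use the following classical facts. See [5] for (F1) and (F2), and [16] for (F3) and (F4).

**(F1)** A regular language $U\subseteq\Sigma^*$ is star-free iff there is an $m_0$ such that $xw^my\in U\iff xw^{m+1}y\in U$ for all finite words $x,w,y$ and all $m\ge m_0$. If $U$ is star-free and $L$ is LTL-definable, then $UL$ is LTL-definable.

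**(F2)** For every LTL property $L$ there is an $N\ge1$ such that $xc^my\in L\iff xc^{m+1}y\in L$ for all $x\in\Sigma^*$, $c\in\Sigma$, $y\in\Sigma^\omega$ and $m\ge N$.

**(F3)** The ω-regular languages are those definable in monadic second-order logic (MSO). Any finitely many of them, over an alphabet $A$, are *recognized* by a surjective morphism $h:A^+\to S$ onto a finite semigroup. This means that membership of $w_0w_1\ldots$, with $w_i\in A^+$, depends only on the sequence $h(w_0),h(w_1),\ldots$. Every infinite word has a factorization with $h(w_0)=s$ and $h(w_i)=e$ for $i\ge1$, where $se=s$ and $ee=e$. We call $(s,e)$ a *linked pair* of the word.

**(F4)** In a finite semigroup $S$, idempotents $e,e'$ that generate the same two-sided ideal satisfy $e=xy$ and $e'=yx$ for some $x,y\in S$. If $e$ is an idempotent of the minimal ideal, then $eSe$ is a group with identity $e$.

## B Proofs

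### Proof of Lemma 3

The sets $\varphi\cap[t,w]$ with $w\in\varphi$ are nonempty and compact. Hence every chain in $\varphi$ has a lower bound in $\varphi$, and by Zorn's lemma every trace of $\varphi$ lies above a minimal one. A minimal trace $w'$ has $\varphi\cap[t,w']=\{w'\}$. So a minimal trace below a witness of either conditional lies in $\psi$. Conversely, a minimal trace in $\psi$ is a witness of both. ∎

### Proof of Lemma 5

Let $W=\mathbb F_2^2\times\Lambda\times\Lambda$ and choose a prime $n>|W|=4|\Lambda|^2$. Let $\gamma_0\ldots\gamma_{n-1}$ be $(0011)^{|\Lambda|^2}$ followed by zeros, and put $\gamma_{-1}=0$. Then $\gamma_{n-1}=0$, and each element of $\mathbb F_2^2$ equals $(\gamma_i,\gamma_{i-1})$ for at least $|\Lambda|^2$ indices $i$. We can therefore choose $c_0,\ldots,c_{n-1}\in W$ such that $c_i$ begins with $(\gamma_i,\gamma_{i-1})$ and every element of $W$ occurs among them. Define

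$$\sigma(u)=\sum_{i:\,p\in u[i]}c_i .$$

Call $u$ aligned if $\sigma(u)$ begins with $(0,1)$. Let $\mathit{left}(u)$ and $\mathit{right}(u)$ be the other two components of $\sigma(u)$.

Flipping $p$ at position $i$ adds $c_i$ to $\sigma(u)$, which proves (1). For (2), let $x_0,\ldots,x_n\in\mathbb F_2$ be the values of $p$ in a word of length $n+1$. The second coordinate of $\sigma$ on its prefix and the first coordinate of $\sigma$ on its suffix both equal $\sum_{i=0}^{n-2}\gamma_ix_{i+1}$. They cannot be $1$ and $0$, respectively. ∎

### Proof of Proposition 7

The empty property is basic, by $\mathit{true}\mathbin{\Box\!\!\to}\mathit{false}$. So assume that the automaton accepts some trace. Choose disjoint three-element sets $\Theta_1,\Theta_2,\Theta_3\subseteq\Theta$.

*The conditionals.* Fix $j\in\{1,2,3\}$. A *codeword* is an aligned block $z$ that has both tags in $\Theta_j$ and satisfies $(\mathit{in}(z),z,\mathit{out}(z))\in\Delta$. A *chain* is a finite or infinite concatenation $z_0z_1\ldots$ of codewords with $\mathit{right}(z_k)=\mathit{left}(z_{k+1})$ for consecutive codewords. It is *initial* if it is empty or $\mathit{in}(z_0)\in V_0$. For a finite initial chain $x$, let $\mathit{End}(x)=V_0$ if $x$ is empty, and $\mathit{End}(x)=\{\mathit{out}(z)\}$ if $z$ is its last codeword.

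Let $C$ be the set of infinite initial chains. A *decoy* is a trace $xuy$ where $x$ is a finite initial chain, $u$ is a block, $y$ is an infinite chain with first codeword $z$, and

$$(v,u,\mathit{in}(z))\notin\Delta\quad\text{for all }v\in\mathit{End}(x).$$

Let $\varphi_j$ consist of $C$ and all decoys. Let $\psi_j$ consist of those $z_0z_1\ldots\in C$ for which $\mathit{in}(z_0)\,\mathit{in}(z_1)\ldots$ meets the acceptance condition.

The set $C$ is nonempty, because Lemma 5(1) and stability turn an accepting run into a chain. It is closed, and so is the set of decoys with $x$ of a given length. A limit of decoys in which the length of $x$ tends to infinity lies in $C$. Thus $\varphi_j$ is a nonempty safety property.

*Definability in LTL.* Let $K$ be any set of codewords. Let $U_K(\lambda,\lambda')$ be the regular language of nonempty finite chains over $K$ whose first left label is $\lambda$ and whose last right label is $\lambda'$. We check the condition of (F1) for a nonempty word $w$ and $m\ge2n$.

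- Suppose that $n$ does not divide $|w|$. In the block decomposition of $xw^my$, the factor $w^m$ contains $|w|$ consecutive full blocks. As $n$ is prime, their starting positions cover all residues modulo $|w|$. If $xw^my$ were a chain, every factor of length $n$ of $w^\omega$ would be aligned, contradicting Lemma 5(2). So no such word is in the language.
- Suppose that $n$ divides $|w|$. Write $w=w_1w_2$ with $n$ dividing $|xw_1|$. Then $xw^my=(xw_1)(w_2w_1)^{m-1}(w_2y)$. Its length modulo $n$, its first and last blocks, and its set of pairs of adjacent blocks do not depend on $m$. So neither does membership.

Hence all $U_K(\lambda,\lambda')$ are star-free. A trace fails to be an infinite chain over $K$ with first label $\lambda$ iff it has a first offending block. These traces form a finite union of sets $u\Sigma^\omega$ and $U_K(\lambda,\lambda')\,u\,\Sigma^\omega$. So the infinite chains over $K$ with first label $\lambda$ form an LTL property. By (F1), so do $C$ and the set of decoys.

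For $F\subseteq V$, the chains in $C$ whose states eventually stay in $F$ are also LTL-definable. Such a chain is a finite chain followed by a matching infinite chain over the codewords $z$ with $\mathit{in}(z)\in F$. This gives $\psi_j$ for co-Büchi acceptance, and complementation within $C$ gives it for Büchi acceptance.

*Soundness.* Let $t=u_0u_1\ldots$ satisfy $\varphi_j\mathbin{\Box\!\!\to}\psi_j$. By Lemma 3, some $w=z_0z_1\ldots\in\psi_j$ is $\le_t$-minimal in $\varphi_j$. Put $v_k=\mathit{in}(z_k)$. We claim that for every $k$ there is a $v\in\mathit{End}(z_0\ldots z_{k-1})$ with $(v,u_k,v_{k+1})\in\Delta$.

If $u_k=z_k$, this holds because $z_k$ is a codeword. Otherwise, replacing $z_k$ by $u_k$ in $w$ gives a trace strictly below $w$. By minimality it is not a decoy, which is the claim. Hence $v\,v_1v_2\ldots$ is an accepting run on $t$ for some $v\in V_0$.

*Completeness.* Let $v_0v_1\ldots$ be an accepting run on $t=u_0u_1\ldots$. Choose $j$ such that

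- the left tag of $u_0$ is outside $\Theta_j$, and
- the left tags of infinitely many $u_k$ are outside $\Theta_j$.

Each requirement excludes at most one $j$, so this is possible. Choose $\theta_k\in\Theta_j$ different from the left tag of $u_k$ and, if $k\ge1$, from the right tag of $u_{k-1}$. By Lemma 5(1), $u_k$ has an aligned neighbour $z_k$ with labels $(v_k,\theta_k)$ and $(v_{k+1},\theta_{k+1})$. By stability, $z_k$ is a codeword. So $w=z_0z_1\ldots$ lies in $\psi_j$.

Let $w'\in\varphi_j\cap[t,w]$. As $u_k$ and $z_k$ differ in one bit, the $k$-th block of $w'$ is $u_k$ or $z_k$. By the choice of $\theta_{k+1}$, neither $u_kz_{k+1}$ nor $z_ku_{k+1}$ is a chain. So every chain of consecutive blocks of $w'$ consists only of $u$-blocks or only of $z$-blocks. By the choice of $j$, it consists of $z$-blocks if it starts at block $0$ or is infinite.

If $w'$ were a decoy, it would thus agree with $w$ outside one block $k$, and that block would admit no transition from $v_k$ to $v_{k+1}$. But both $u_k$ and $z_k$ admit one. Hence $w'\in C$, and so $w'=w$. Therefore $w$ is minimal, and $t\models\varphi_j\mathbin{\Box\!\!\to}\psi_j$. ∎

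### Proof of Theorem 8

Take a Büchi automaton for the property whose transitions do not depend on $p$, and let $Q$ be its state set. Embed $Q\times\{0,1\}$ in a finite $\mathbb F_2$-vector space $V$. The block automaton simulates $n$ steps at a time and records in the second component whether they visited an accepting state. Its transitions do not depend on $p$, so it is stable. Apply Proposition 7. ∎

### Proof of Lemma 10

For $(\mathit{in}(z),z,\mathit{out}(z))$, the assignment of Definition 9 is zero everywhere. This triple is therefore a transition for every block $z$, which implies stability.

Extend a sequence of states to a valuation $\nu$ of the vertices of $G(t)$ by $\nu(\bot)=0$. The sequence is a run iff it satisfies, for each edge with ends $x,y$, an equation $\nu(x)+\nu(y)=c$. The constant $c$ depends only on the edge and its block. On a tree, such a system has exactly one solution for each value at a chosen vertex. Different components do not interact. ∎

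### Proof of Theorem 11

An ω-regular safety property $P$ has a deterministic automaton $(Q,q_0,\delta)$ with a partial transition function such that $t\in P$ iff the run on $t$ is infinite. Define a wiring with $\Pi=Q$. In $G(u)$, draw an edge from $(0,q)$ to $(1,\delta(q,u))$ if $\delta(q,u)$ is defined, and to $\bot$ otherwise.

In $G(t)$, every vertex has at most one outgoing edge, so an undirected cycle would be a directed one. Edges lead to the next layer or to $\bot$, so $G(t)$ is a forest. A vertex is connected to $\bot$ iff its forward path reaches $\bot$. Hence $t\in P$ iff $(0,q_0)$ is not connected to $\bot$.

For $c\in\mathbb F_2$, let $\mathcal A_c$ have the induced transitions, the initial states $\{v\mid v(q_0)=c\}$, and only accepting states. By Lemma 10, $\mathcal A_0$ and $\mathcal A_1$ both accept $t$ iff $(0,q_0)$ is not connected to $\bot$. Their languages are basic by Proposition 7. The claim about obligation follows by Boolean closure. ∎

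### Proof of Theorem 12

Let $(Q,q_0,\delta)$ be an automaton as above for the safety property "no factor is in $R$". We may assume that no transition enters $q_0$. Order $Q$ linearly. We define a wiring $H$ with $\Pi=Q\times\{\downarrow,\uparrow\}$, and write its vertices as $(k,q)^\downarrow$ and $(k,q)^\uparrow$. Let $G(t)$ be the forest of the previous proof, formed with the block length of $H$.

*The wiring.* For block $u_k$ and each $q'\in(Q\setminus\{q_0\})\cup\{\bot\}$, list the states $q_1<\dots<q_r$ with $\delta(q_i,u_k)=q'$, where $\bot$ means undefined. Add the following directed edges, which depend only on $u_k$:

- the *sibling edges* $(k,q_i)^\uparrow\to(k,q_{i+1})^\downarrow$ for $1\le i<r$;
- if $q'\ne\bot$ and $r\ge1$, the edges $(k+1,q')^\downarrow\to(k,q_1)^\downarrow$ and $(k,q_r)^\uparrow\to(k+1,q')^\uparrow$;
- if $q'\ne\bot$ and $r=0$, the edge $(k+1,q')^\downarrow\to(k+1,q')^\uparrow$;
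- if $q'=\bot$ and $r\ge1$, the edge $\bot\to(k,q_1)^\downarrow$.

The vertex $\bot$ has no incoming edge. Every other vertex has at most one incoming and at most one outgoing edge. For $(k,q)^\downarrow$, these belong to blocks $k$ and $k-1$, respectively. For $(k,q)^\uparrow$, they belong to blocks $k-1$ and $k$.

Call a vertex $(i,q)$ of $G(t)$ a *stop* if $i=0$ or $q=q_0$. For a stop, $(i,q)^\downarrow$ has no outgoing edge. Let $T(k,q)$ be the finite set of vertices of $G(t)$ whose forward path contains $(k,q)$.

*Claim.* If $T(k,q)$ contains no stop, the directed walk from $(k,q)^\downarrow$ reaches $(k,q)^\uparrow$. Otherwise it ends at the $\downarrow$-copy of a stop in $T(k,q)$.

We use induction on $k$. If $(k,q)$ is a stop, the walk ends at once. Otherwise it treats the predecessors of $(k,q)$ in order. By the induction hypothesis, it ends inside the first of their subtrees that contains a stop. If there is none, it passes all of them and arrives at $(k,q)^\uparrow$.

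*$H(t)$ is a forest.* In-degrees are at most one, so any cycle is directed and avoids $\bot$. Let $k$ be the last block that contributes an edge to the cycle. A vertex of layer $k+1$ on the cycle would need an edge of block $k+1$. So all edges of block $k$ on the cycle are sibling edges. After $(k,q_i)^\uparrow\to(k,q_{i+1})^\downarrow$, the cycle reaches $(k,q_{i+1})^\uparrow$ by the claim, and must take another sibling edge. This is impossible at the last sibling.

*The automata.* For $c\in\mathbb F_2$, let $\mathcal A_c$ have the transitions induced by $H$, with all states initial. Its co-Büchi condition requires that $(k,q_0)^\downarrow$ has value $c$ for almost all $k$.

Suppose $t\notin\mathit{Rec}(R)$. Then only finitely many $(k,q_0)$ are connected to $\bot$ in $G(t)$. Edges of $H(t)$ join copies of vertices that are connected in $G(t)$, so only finitely many $(k,q_0)^\downarrow$ are connected to $\bot$ in $H(t)$. Every other component of $H(t)$ is a directed path. It has at most one vertex without an outgoing edge, and hence contains at most one $(k,q_0)^\downarrow$. By Lemma 10, both automata accept $t$.

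Suppose $t\in\mathit{Rec}(R)$. Let $T_k$ be the union of the sets $T(k,q)$ with $\delta(q,u_k)$ undefined. The sets $T_k$ are finite and pairwise disjoint, and they cover all vertices $(i,q_0)$. So infinitely many of them contain such a vertex but no vertex of layer $0$. For each of these $k$, the claim shows that the walk leaving $\bot$ in block $k$ ends at some $(i,q_0)^\downarrow$ with $(i,q_0)\in T_k$. Thus infinitely many $(i,q_0)^\downarrow$ are connected to $\bot$. By Lemma 10 their values are the same in all runs. Some value $c$ occurs infinitely often among them, and $\mathcal A_{c+1}$ rejects $t$.

So the complement of $\mathit{Rec}(R)$ is the intersection of the languages of $\mathcal A_0$ and $\mathcal A_1$. These are basic by Proposition 7.

*Prefix-independent properties.* Let $h:\Sigma^+\to S$ recognize a prefix-independent property $P$. We use the following observation, which holds over any alphabet.

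> $(*)$ Let two infinite words have linked pairs $(s,e)$ and $(s',e')$. If they belong to the same sets $\mathit{Rec}(h^{-1}(r))$, $r\in S$, then $e=xy$ and $e'=yx$ for some $x,y\in S$.

Indeed, the first word is in $\mathit{Rec}(h^{-1}(e))$, so the second is too. A word with image $e$ is therefore a factor of a word with image $e'$. The converse holds by symmetry, and (F4) applies.

Choose words $\bar x,\bar y$ with images $x,y$. By (F3) and prefix-independence, the first word is in $P$ iff $(\bar x\bar y)^\omega$ is, and the second is in $P$ iff $(\bar y\bar x)^\omega$ is. These two traces differ by the prefix $\bar x$, so the two words agree on $P$. Hence $P$ is a Boolean combination of the finitely many sets $\mathit{Rec}(h^{-1}(r))$. ∎

### Proof of Lemma 14

Choose $N$ as in (F2) for all LTL formulas in $\xi$. These formulas are then $N$-flexible. We treat the conditionals in three groups. A set of traces *qualifies* at $t$ if the non-minimal conditional in question holds at $t$ with that set as antecedent.

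*The non-minimal conditionals.* By duality it suffices to treat Would and Existential Might. Both are MSO-definable, hence ω-regular. They are constant if $\varphi=\emptyset$, so assume $\varphi\ne\emptyset$.

Let the conditional hold at $t=xa^my$ with $m\ge N$, and call the displayed factor $a^m$ the *stretch*. Every trace of $\varphi$ below a witness is again a witness. Choose a witness $w$ with the fewest differences from $t$ in the stretch. Then all traces in $\varphi\cap[t,w]$ agree with $w$ on the stretch.

Suppose that $w$ differs from $t$ in some bit of the stretch, and let $\tilde t$ be $t$ with that bit flipped. Then $\varphi\cap[\tilde t,w]=\varphi\cap[t,w]$, and $\le_t$ and $\le_{\tilde t}$ coincide on this set. So $w$ is a witness at $\tilde t$.

Otherwise, all traces in $[t,w]$ carry $a^m$ on the stretch. Inserting one more $a$ maps this interval isomorphically onto an interval at $xa^{m+1}y$, and preserves $\varphi$ and $\psi$ by (F2). The image of $w$ is a witness there. Hence the conditional is $N$-flexible.

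*Minimal Might and minimal Universal Would.* Let ${\uparrow}\psi=\{w\mid[t,w]\cap\psi\ne\emptyset\}$. For both conditionals, every qualifying set is contained in ${\uparrow}\psi$. We show that a qualifying $\varphi$ is maximal iff ${\uparrow}\psi\subseteq\varphi$.

For Might, this holds because ${\uparrow}\psi$ qualifies whenever some set does. For Universal Would, a set $X$ qualifies iff every trace of $X$ lies above some $w_1\in X$ with $X\cap[t,w_1]\subseteq\psi$. The union of two qualifying sets $X,Y$ qualifies. Indeed, from a trace in $X$, descend to such a $w_1$. If $[t,w_1]$ meets $Y$, descend further to some $w_2\in Y$ with $Y\cap[t,w_2]\subseteq\psi$. Traces in $Y$ are symmetric. Moreover, $\{w',w\}$ qualifies whenever $w'\in\psi$ and $w'\le_tw$. So a maximal qualifying set contains ${\uparrow}\psi$.

It remains to show that the ω-regular property $M=\{t\mid{\uparrow}\psi\not\subseteq\varphi\}$ is $N$-flexible. We have $t\in M$ iff there are $w'\in\psi$ and $w\notin\varphi$ such that $t$ agrees with $w'$ on every bit where $w$ and $w'$ differ. If $w$ and $w'$ agree on some bit of the stretch, we may flip that bit in $t$. Otherwise $w'$ carries $a^m$ there and $w$ carries $b^m$. By (F2), we may then lengthen the stretch in all three traces.

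*Minimal Would and minimal Existential Might.* If $\psi=\emptyset$, the truth value does not depend on $t$. Otherwise define, for $w\in\psi$,

$$D(w)=[t,w]\setminus\psi\ \text{ for Would},\qquad D(w)=[t,w]\setminus{\uparrow}\psi\ \text{ for Existential Might}.$$

The complement of $D(w)$ qualifies, with witness $w$. Every nonempty qualifying set has a witness $w\in\psi$ and is then disjoint from $D(w)$. So the minimal conditional holds iff $Z=\Sigma^\omega\setminus\varphi$ is an inclusion-minimal member of $\{D(w)\mid w\in\psi\}$.

If $t\in\psi$, then $D(t)=\emptyset$, so the minimal conditional holds iff $\varphi=\Sigma^\omega$.

Now let $t=a^{2N}by\notin\psi$, and suppose that the minimal conditional holds. Every $D(w)$ contains $t$, so $t\in Z$. By (F2), $a^iby\in Z$ for all $i\ge N$. Every bit at a position $\ge N$ therefore takes both values within $Z$. Since $D(w)\subseteq[t,w]$, we obtain:

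> $(**)$ If $w\in\psi$ and $D(w)=Z$, then $w$ differs from $t$ in every bit at every position $\ge N$.

Take such a $w$. It has the form $\rho\,b^Na\,y'$ with $|\rho|=N$. By (F2), $w'=\rho\,b^{N+1}a\,y'$ is in $\psi$. It agrees with $w$ before position $N$, so $w'\le_tw$ by $(**)$. Hence $D(w')\subseteq Z$, and $D(w')=Z$ by minimality. But $w'$ and $t$ both carry $b$ at position $2N$, contradicting $(**)$.

So on traces beginning with $a^{2N}b$, these minimal conditionals are constant or agree with $\psi$. ∎

### Proof of Lemma 15

Take $N$ and the $N$-flexible properties $M_1,\ldots,M_\ell$ from Lemma 14, and let $h$ recognize all of them. Let $S'$ be the semigroup generated by the images of the even segments. Choose a concatenation of even segments whose image is in the minimal ideal of $S'$. Prefix it with $a^{2N}bb$, and let $g$ be a power of the result with idempotent image. Then $h(g)$ is an idempotent of the minimal ideal, and every $t_k$ begins with $a^{2N}b$. Put $N'=N+2$.

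Let $o$ be an even segment. By (F4), $h((gog)^d)=h(g)$ for some $d\ge1$. Write $\equiv$ for agreement on all $M_i$. For every finite word $x$, (F3) gives

$$x\,g\,o\,g^\omega\;=\;x\,(gog)\,g^\omega\;\equiv\;x\,(gog)\,\big((gog)^d\big)^\omega\;=\;x\,\big((gog)^d\big)^\omega\;\equiv\;x\,g^\omega .$$

Now suppose $t_{k+1}\in M_i$. Write $t_{k+1}=x\,g\,a^{m_{k+1}}bb\,g^\omega$, so that $t_k=x\,g^\omega$. Apply flexibility to $a^{m_{k+1}}$ without its first and last letter. Either alternative turns this odd segment into an even segment $o$ with $x\,g\,o\,g^\omega\in M_i$. By the display, $t_k\in M_i$.

So membership of $t_k$ in $M_i$ changes at most once as $k$ grows. The truth value of $\xi$ on $t_k$ therefore changes at most $\ell$ times. ∎

### Proof of Theorem 16 and Corollary 17

In a concatenation of segments, the markers are exactly the first positions of the closing factors $bb$. All markers in the tail of $t_k$ thus have the parity of $k$, and $t_k\in P_{\mathit{ev}}$ iff $k$ is even. By Lemma 15, neither $P_{\mathit{ev}}$ nor its complement is definable.

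The proof of Lemma 14 characterizes each of the eight conditionals, at every trace, by quantification over traces alone. So every definable property is MSO-definable, and hence expressible in QPTL.

For the corollary, let $\alpha$ and $\beta$ say that the trace begins with $bb\,a^mbb$ for some $m\equiv1$ and some $m\equiv3\pmod 4$, respectively. These are ω-regular guarantee properties, so they are definable by Theorem 11. Let $m_1,m_2,\ldots$ have the residues $1,3,1,3,\ldots$ modulo $4$. Then $t_k$ satisfies $\mathsf F(\alpha\land\mathsf G\neg\beta)$ iff $k$ is odd, and Lemma 15 applies. ∎

### Proof of Theorem 19

*(1) implies (2).* The traces with infinitely many markers form an LTL property $I$. On $I$, decoding is continuous and is computed by a finite-state transducer. So encoded versions of ω-regular languages are ω-regular, and taking encoded versions commutes with Boolean operations relative to $I$.

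The encoded version of an ω-regular safety language is closed in $I$. It is thus the intersection of $I$ with its own closure, which is an ω-regular safety property. The encoded version of a prefix-independent language is prefix-independent, because adding a prefix affects only finitely many pieces. Theorems 11 and 12 now give (2).

*(2) implies (1).* Let $h:A^+\to S$ recognize $L$, and suppose that (1) fails. For $r\in S$, having a prefix with image $r$ is an ω-regular guarantee property, and $\mathit{Rec}(h^{-1}(r))$ is ω-regular and prefix-independent. So some word in $L$ and some word outside $L$ agree on all these finitely many properties. Let $(s,e)$ and $(s',e')$ be their linked pairs.

The second word has a prefix with image $s$, and arbitrarily long prefixes with image $s'$. Hence $s'\in sS$, and symmetrically $s\in s'S$. By $(*)$, we have $e=xy$ and $e'=yx$. Put $s''=s'ye$. Then

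$$s''e=s'',\qquad s''x=s'e'e'=s',$$

so $s''\in sS$ and $s\in s''S$.

Choose words $u,v,v_1,v_3\in A^+$ with

$$h(u)=s,\qquad h(v)=e,\qquad s\,h(v_1)=s'',\qquad s''\,h(v_3)=s .$$

By (F3), $wv^\omega\in L$ whenever $h(w)=s$. Also $wv^\omega\notin L$ whenever $h(w)=s''$, because the factorization $s',yx,yx,\ldots$ can be regrouped as $s'ye,e,e,\ldots$.

Consider the encoding $(u,f)$ where $f(w)$ is $v$, $v_1$ or $v_3$ according to whether the number of $a$'s in $w$ is even, $1$ modulo $4$, or $3$ modulo $4$. Suppose that a formula defines the encoded version of $L$. Take its traces $t_k$ from Lemma 15, with $m_1,m_2,\ldots$ having the residues $1,3,1,3,\ldots$ modulo $4$. The pieces of $t_k$ are its segments. So $t_k$ decodes to a word $wv^\omega$, where $h(w)=s$ for even $k$ and $h(w)=s''$ for odd $k$. The truth value of the formula on $t_k$ thus alternates forever, contradicting Lemma 15. ∎
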